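# STEIN ESTIMATION IN HIGH DIMENSIONS BY PROJECTION AND REFLECTION

Claude

*Autonomous unpublished manuscript*

Beran proved that the Stein estimator, its positive-part version, and a related estimator built from Bessel functions are asymptotically minimax and asymptotically $\epsilon$-admissible on the balls $|\xi|^2\le qc$, under normalized quadratic loss in the $N(\xi,I)$ model, as the dimension $q$ increases. We give a short, self-contained proof of the whole theorem. It compares every estimator with the projection of $\xi$ on the line through the observation. For $q\ge4$, we show:

- On a sphere about the origin, no estimator has smaller maximum risk than this projection. One reflection proves this.
- The risk of the projection is within $3/q$ of $|\xi|^2/(q+|\xi|^2)$.
- Each of the three estimators exceeds that risk by at most $C/q$, at every $\xi\in R^q$. The constant $C$ depends only on the estimator's tuning constant, and one pointwise inequality covers all three.

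*AMS subject classification:* Primary 62C20; secondary 62J07, 62C15.

*Key words and phrases:* Stein estimator, Pinsker bound, minimax, admissible, high dimension, Bessel ratio.

## 1. Introduction.

Let $X$ have the $N(\xi,I)$ distribution on $R^q$, and measure the performance of an estimator $\hat\xi$ by

$$R_q(\hat\xi,\xi)=q^{-1}E_\xi|\hat\xi-\xi|^2. \tag{1.1}$$

Stein (1956) and James and Stein (1961) showed that shrinking $X$ toward the origin lowers this risk when $q\ge3$. Beran, in the report cited below as [B], showed that in high dimensions little further gain is possible.

To describe his result, fix a real constant $d$ and put $\hat\rho^2=[|X|^2-q+d]_+$, where $[x]_+=\max(x,0)$. Let $A_q(z)=I_{q/2}(z)/I_{q/2-1}(z)$, with $A_q(0)=0$, where $I_\nu$ is the modified Bessel function of the first kind. Define

$$\hat\xi_S=\frac{|X|^2-q+d}{|X|^2}\,X,\qquad \hat\xi_{PS}=\frac{\hat\rho^2}{|X|^2}\,X,\qquad \hat\xi_E=\frac{\hat\rho A_q(\hat\rho|X|)}{|X|}\,X. \tag{1.2}$$

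The first two are the two versions of $\hat\xi_{AE}(\hat\rho)$ in [B]. For $d=2$ they are the Stein and positive-part Stein estimators. The third is $\hat\xi_E(\hat\rho)$ in [B]. Write

$$r(t)=t/(1+t),\qquad B_q(c)=\{\xi\in R^q:|\xi|^2\le qc\}. \tag{1.3}$$

The main theorem of [B], Theorem 3.4 there, says that the minimax risk on $B_q(c)$ tends to $r(c)$. It also says that all three estimators attain this limit and are $\epsilon$-admissible on $B_q(c)$ for large $q$.

The earlier arguments known to us run as follows.

(a) The proof in [B] uses the Hunt–Stein theorem to pass to equivariant estimators. It finds the best of these on a sphere through the Langevin distribution, obtains the limit of $A_q$ from a differential equation, and then takes limits in exact risk formulae.

(b) The lower bound is a case of the theorem of Pinsker (1980). The usual proof takes a normal prior of slightly reduced variance and controls the contribution from outside the ball; see Wasserman (2006, Chapter 7) or Tsybakov (2009, Chapter 3). Belitser and Levit (1995) use the van Trees inequality. Marchand (1993) compares the best equivariant and best linear estimators on a sphere, and Dicker (2016) extends that comparison to regression by information inequalities.

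(c) The usual upper bound for $\hat\xi_S$ rests on the integration by parts identity of Stein (1981), followed by Jensen's inequality. A domination argument then handles $\hat\xi_{PS}$. This route does not treat $\hat\xi_E$.

The present proof needs no reduction to equivariant estimators, no posterior calculation, no truncation of a prior and no integration by parts. The lower and upper bounds come from the same quantity, the mean squared distance from $\xi$ to the line through $X$.

The picture behind this quantity is old. Projection of $\xi$ on that line appears as a heuristic in Stein (1962), in Section 2.4 of [B], and in Brown and Zhao (2012), whose coordinates we use. Beran (2010) traces the geometry to Stein (1956). Our reflection is a reduced form of the classical symmetry argument that places the Bayes estimator for a rotation invariant prior on the line through $X$. The contribution here is to turn the picture into a complete proof, by inequalities that hold in each dimension $q\ge4$.

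Section 2 treats the projection, the lower bound, and one classical inequality for $A_q$. Section 3 states the upper bound and Beran's theorem, and Section 4 proves them. Throughout, $q\ge4$, and the null event $X=0$ is ignored.

## 2. Means of Known Length.

**2.1. The projection risk.** For $x\ne0$, let $P_x$ be the orthogonal projection on the line spanned by $x$. Write $\xi=\rho e$, with $\rho=|\xi|$ and $e$ a unit vector, and set

$$T=e'X,\qquad V=|X|^2-T^2. \tag{2.1}$$

Then $T$ is $N(\rho,1)$, $V$ is chi-squared with $q-1$ degrees of freedom, and the two are independent. Since $P_X\xi=\rho TX/|X|^2$, the *projection risk*

$$G_q(\rho)=q^{-1}E_\xi|\xi-P_X\xi|^2=q^{-1}\rho^2E_\xi[V/|X|^2] \tag{2.2}$$

depends on $\xi$ only through $\rho$.

LEMMA 2.1. *For every $\rho\ge0$,*

$$r(\rho^2/q)-3/q\le G_q(\rho)\le r(\rho^2/q). \tag{2.3}$$

PROOF. Let $\lambda=r(\rho^2/q)$. The projection is at least as close to $\xi$ as is $\lambda X$, so

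$$G_q(\rho)\le q^{-1}E_\xi|\xi-\lambda X|^2=(1-\lambda)^2\rho^2/q+\lambda^2=\lambda.$$

In the other direction, $EV=q-1$ and

$$E[V|X|^2]=EV^2+EV\cdot ET^2=(q-1)(q+2+\rho^2).$$

By Cauchy–Schwarz, $(EV)^2\le E[V/|X|^2]\,E[V|X|^2]$. Therefore

$$G_q(\rho)\ge\frac{\rho^2(q-1)}{q(q+2+\rho^2)}=\lambda\Big(1-\frac1q\Big)\Big(1-\frac2{q+2+\rho^2}\Big)\ge\lambda-\frac3q.\qquad\square$$

**2.2. The lower bound.** The likelihood cannot distinguish $\xi$ from its mirror image in the line through $X$, and the midpoint of these two points is $P_X\xi$. This gives the next result.

THEOREM 2.2. *For every estimator $\hat\xi$ and every $\rho\ge0$,*

$$\sup_{|\xi|=\rho}R_q(\hat\xi,\xi)\ge G_q(\rho). \tag{2.4}$$

PROOF. Let $\sigma$ be the uniform probability on the sphere $|\xi|=\rho$, and let $\varphi$ be the $N(0,I)$ density. Fix $x\ne0$ and put $\xi^*=2P_x\xi-\xi$. The map $\xi\mapsto\xi^*$ is orthogonal and fixes $x$. It therefore preserves the measure $m_x(d\xi)=\varphi(x-\xi)\sigma(d\xi)$.

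For any $a\in R^q$, the parallelogram law gives

$$\tfrac12|a-\xi|^2+\tfrac12|a-\xi^*|^2\ge\tfrac14|\xi-\xi^*|^2=|\xi-P_x\xi|^2.$$

The two terms on the left have the same integral under $m_x$. Taking $a=\hat\xi(x)$, we get

$$\int|\hat\xi(x)-\xi|^2\,m_x(d\xi)\ge\int|\xi-P_x\xi|^2\,m_x(d\xi).$$

Integrate over $x$ and apply Tonelli's theorem. The result is $\int R_q(\hat\xi,\xi)\,\sigma(d\xi)\ge G_q(\rho)$, which implies (2.4). $\square$

**2.3. Bounds on $A_q(z)$.** The following inequality is needed only for $\hat\xi_E$. It is classical (see Amos 1974). We derive it from the series defining $I_\nu$, using the Bessel distribution studied by Yuan and Kalbfleisch (2000).

LEMMA 2.3. *If $z>0$ and $y=zA_q(z)$, then*

$$y(y+q-2)\le z^2\le y(y+q). \tag{2.5}$$

PROOF. Put $\nu=q/2-1$. The series for $I_\nu$ shows that

$$p_k=\frac{(z/2)^{2k+\nu}}{I_\nu(z)\,k!\,\Gamma(k+\nu+1)},\qquad k\ge0,$$

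are probabilities summing to one. Let $K$ take the value $2k$ with probability $p_k$. The series for $I_{\nu+1}$ gives $EK=y$. Moreover,

$$2k(2k+q-2)\,p_k=z^2p_{k-1},\qquad k\ge1.$$

Sum this identity over $k$, first as it stands and then after dividing by $2k+q-2$:

$$E[K(K+q-2)]=z^2,\qquad y=z^2E[1/(K+q)].$$

Jensen's inequality, applied to each expectation, gives the two halves of (2.5). $\square$

## 3. Means of Unknown Length.

**3.1. Risk of the shrinkage estimators.** Each estimator in (1.2) has the form

$$\hat\xi=YX/|X|^2 \tag{3.1}$$

for a real statistic $Y$. The only property of $Y$ that matters is that, for some constant $D\ge0$,

$$|X|^2-q-D\le Y\le[|X|^2-q]_++D. \tag{3.2}$$

LEMMA 3.1. *The three estimators in (1.2) satisfy (3.1) and (3.2) with $D=2|d|+2$.*

PROOF. For $\hat\xi_S$ we have $Y=|X|^2-q+d$, and for $\hat\xi_{PS}$ we have $Y=\hat\rho^2$. Both satisfy (3.2) with $D=|d|$.

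For $\hat\xi_E$ we have $Y=zA_q(z)\ge0$, where $z=\hat\rho|X|$. It suffices to show that

$$\hat\rho^2-|d|\le Y\le\hat\rho^2+|d|+2. \tag{3.3}$$

If $\hat\rho=0$, then $Y=0$ and (3.3) holds. Otherwise $|X|^2=\hat\rho^2+q-d$, and Lemma 2.3 reads

$$Y(Y+q-2)\le\hat\rho^2(\hat\rho^2+q-d)\le Y(Y+q).$$

If $Y>\hat\rho^2+|d|+2$, each factor on the left exceeds the corresponding positive factor in the middle. If $Y<\hat\rho^2-|d|$, each factor on the right is smaller than the corresponding factor in the middle. Both cases are impossible, which proves (3.3). $\square$

THEOREM 3.2. *If $q\ge4$ and $\hat\xi$ satisfies (3.1) and (3.2), then for every $\xi\in R^q$,*

$$0\le R_q(\hat\xi,\xi)-G_q(|\xi|)\le(36+3D^2)/q. \tag{3.4}$$

*In particular, each estimator in (1.2) satisfies*

$$\sup_{\xi\in R^q}\big|R_q(\hat\xi,\xi)-r(|\xi|^2/q)\big|\le C_d/q,\qquad C_d=36+12(1+|d|)^2. \tag{3.5}$$

The constant has not been optimized. For the Stein estimator with $d=2$, the method in (c) of the Introduction gives a smaller one.

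**3.2. Asymptotic optimality.** As in [B], call $\hat\xi$ *$\epsilon$-admissible on* $B_q(c)$ if no estimator $\tilde\xi$ satisfies

$$R_q(\tilde\xi,\xi)<R_q(\hat\xi,\xi)-\epsilon \tag{3.6}$$

at every $\xi\in B_q(c)$.

THEOREM 3.3 (Beran). *Fix a finite $c>0$ and a real $d$. Then*

$$\liminf_{q\to\infty}\,\inf_{\hat\xi}\,\sup_{\xi\in B_q(c)}R_q(\hat\xi,\xi)\ge r(c), \tag{3.7}$$

*where the infimum is over all estimators. If $\hat\xi$ is any of $\hat\xi_E$, $\hat\xi_{PS}$, $\hat\xi_S$, then*

$$\lim_{q\to\infty}\,\sup_{\xi\in B_q(c)}R_q(\hat\xi,\xi)=r(c), \tag{3.8}$$

*and, for each $\epsilon>0$, $\hat\xi$ is $\epsilon$-admissible on $B_q(c)$ for all sufficiently large $q$.*

The proof gives somewhat more. The error in (3.8) is at most $C_d/q$, whatever the value of $c$. Also, once $q\ge4$ and $q>(C_d+3)/\epsilon$, no estimator can satisfy (3.6) throughout even one sphere centered at the origin.

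## 4. Proofs.

PROOF OF THEOREM 3.2. Both $\hat\xi$ and $P_X\xi=\rho TX/|X|^2$ lie on the line through $X$. By Pythagoras' theorem,

$$|\hat\xi-\xi|^2=|\xi-P_X\xi|^2+(Y-\rho T)^2/|X|^2. \tag{4.1}$$

The first term on the right has expectation $qG_q(\rho)$, so it remains to bound the second.

Since $|X|^2-q=T^2+(V-q)$ and $T^2\ge0$, both $|X|^2-q$ and its positive part lie within $|V-q|$ of $T^2$. Condition (3.2) thus gives $|Y-T^2|\le|V-q|+D$, and hence

$$|Y-\rho T|\le|T|\,|T-\rho|+|V-q|+D.$$

Divide by $|X|$, which is at least $|T|$ and at least $V^{1/2}$:

$$\frac{|Y-\rho T|}{|X|}\le|T-\rho|+\frac{|V-q|}{V^{1/2}}+\frac{D}{V^{1/2}}. \tag{4.2}$$

The distribution of the right side does not involve $\xi$. Because $EV=q-1$ and $E[1/V]=1/(q-3)$, its three terms have second moments

$$1,\qquad\frac{2q+3}{q-3}\le11,\qquad\frac{D^2}{q-3}\le D^2.$$

The last term of (4.1) therefore has expectation at most $3(12+D^2)$. This proves (3.4). Lemmas 2.1 and 3.1 then give (3.5). $\square$

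PROOF OF THEOREM 3.3. The ball $B_q(c)$ contains the sphere $|\xi|^2=qc$. By Theorem 2.2 and Lemma 2.1, every estimator satisfies

$$\sup_{\xi\in B_q(c)}R_q(\hat\xi,\xi)\ge r(c)-3/q, \tag{4.3}$$

which proves (3.7).

Now let $\hat\xi$ be one of the estimators (1.2). Since $r$ is increasing, (3.5) bounds its maximum risk on $B_q(c)$ by $r(c)+C_d/q$. Together with (4.3), this proves (3.8).

Finally, suppose that $\tilde\xi$ satisfies (3.6) throughout a sphere $|\xi|=\rho$. Theorem 2.2, Lemma 2.1 and (3.5) give

$$r(\rho^2/q)-3/q\le\sup_{|\xi|=\rho}R_q(\tilde\xi,\xi)\le r(\rho^2/q)+C_d/q-\epsilon.$$

This is impossible when $q>(C_d+3)/\epsilon$. Taking $\rho^2=qc$ shows that $\hat\xi$ is $\epsilon$-admissible on $B_q(c)$ for all such $q\ge4$. $\square$

## REFERENCES

AMOS, D. E. (1974). Computation of modified Bessel functions and their ratios. *Math. Comp.* **28** 239–251.

BELITSER, E. N. and LEVIT, B. Y. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4** 259–273.

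[B] BERAN, R. Stein estimation in high dimensions and the bootstrap. Technical report, Universität Heidelberg.

BERAN, R. (2010). The unbearable transparency of Stein estimation. *IMS Collections* **7** 25–34.

BROWN, L. D. and ZHAO, L. H. (2012). A geometrical explanation of Stein shrinkage. *Statist. Sci.* **27** 24–30.

DICKER, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* **22** 1–37.

JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* **1** 361–379.

MARCHAND, É. (1993). Estimation of a multivariate mean with constraints on the norm. *Canad. J. Statist.* **21** 359–366.

PINSKER, M. S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

STEIN, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 197–206.

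STEIN, C. (1962). Confidence sets for the mean of a multivariate normal distribution. *J. Roy. Statist. Soc. Ser. B* **24** 265–296.

STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

WASSERMAN, L. (2006). *All of Nonparametric Statistics.* Springer, New York.

YUAN, L. and KALBFLEISCH, J. D. (2000). On the Bessel distribution and related problems. *Ann. Inst. Statist. Math.* **52** 438–447.
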